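# Tight Bounds for Deterministic, Preference-Driven Price Escalation within Budgets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu and Shell assign $n$ tasks optimally to $n$ robots through a merchant who raises the prices of groups of tasks. Their merchant makes $O(n^2)$ escalations and $O(n^3)$ individual price changes. We show that both orders are optimal among deterministic merchants that only raise prices, act only on the robots' observed preferences, and never price a task above every robot's budget. For even $n$, every such merchant needs at least $n(n+2)/8$ escalations on some market with integer utilities at most $n^4$. It needs at least $(n^3-4n)/48$ price changes on some market with utilities of $O(n^2\lg n)$ bits. The merchant may choose any groups, speeds and stopping rules. If prices also stay within the second-largest budget for each task, then the worst-case bounds of Liu and Shell's algorithm are optimal up to a factor $1+o(1)$ on markets with $o(n)$ initial conflicts.**

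## I. Introduction

Market-based methods coordinate a team of robots by pricing tasks and letting each robot choose the task it finds most profitable. Every change of prices must be announced and answered, so the number of these adjustments, and the number of tasks each one affects, are basic costs of coordination.

The strategic pricing algorithm of Liu and Shell [9] makes these costs independent of the size of the utilities. Its merchant resolves one conflict at a time and always applies the *smallest incentive*: it raises a group of prices only until some robot acquires a new preferred task. Each conflict can take about $n$ escalations.

This seems to leave room for improvement. A merchant could work on many conflicts together, let many robots change their minds during one escalation, raise prices at different speeds, or exploit what it learned in earlier stages. Indeed, with hindsight every market can be cleared by $n-1$ escalations of contested tasks.

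This paper shows that these freedoms save only a constant factor in the worst case. We consider all deterministic merchants that raise prices in response to observed preferences and keep them within the robots' budgets. We prove that they need $\Omega(n^2)$ escalations, and that $\Omega(n)$ tasks may each have to be repriced $\Omega(n^2)$ times. The bounds persist, up to a factor of three, if prices may exceed budgets by any tolerance that is independent of the utilities.

## II. Related Work

### A. Ascending Auctions and Optimal Assignment

The algorithm of [9] belongs to the primal-dual family that includes the Hungarian method [8] and the auction of Demange, Gale and Sotomayor [6]. Hard matrices for particular members of this family have long been known, notably that of Machol and Wien [10]. Our bound concerns all rules of a class, so the matrix must be adapted to the rule.

Andersson, Andersson and Talman [1] and Ben-Zwi [2] describe the groups whose prices can be raised on the way to the minimum equilibrium. Ben-Zwi also shows that raising other groups is unsafe. Our Lemma 5.2 is a variant of that observation under a weaker requirement on the final prices.

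When prices move by one unit per iteration, the iteration count is governed by the distance to equilibrium, as shown by Murota, Shioura and Yang [12]. This does not limit steps of arbitrary length, such as those used in [7, 9].

### B. Information Requirements of Markets

Blumrosen and Nisan [5] establish limits on what ascending auctions can achieve with general combinatorial valuations. Nisan [13] and Mehra, Mukhopadhyay and Shah [11] prove round lower bounds for bipartite matching with demand queries. Without restrictions on prices, Blikstad et al. [4] solve the assignment problem with $O(n\lg^2 n)$ bits of deterministic two-party communication for polynomially bounded utilities.

We use the standard adversary technique of fixing the input as late as possible. Counting the utilities that must be learned would not suffice, however, because there are only $n^2$ of them and one escalation can expose $n$. We know of no earlier quadratic bound on long steps, or cubic bound on price changes, that holds for every deterministic choice of groups and stopping rules.

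## III. Preliminaries

Following [9], we call robots *customers* and tasks *articles*. A *market* is a nonnegative real matrix $U=(u_{ij})_{n\times n}$, with $n\ge2$, where $u_{ij}$ is the utility, or *budget*, of customer $i$ for article $j$. An assignment is optimal if it maximizes total utility.

***Definition* 3.1:** At prices $\mathbf p$, the *profit* of customer $i$ is $\pi_i=\max_j\{u_{ij}-p_j\}$. The customer *prefers* every article that attains this maximum. A market has *$k$ conflicts* if the customers choose $n-k$ distinct articles at zero prices, with ties broken by index.

***Definition* 3.2:** A deterministic *merchant* produces, for each market, a price path $\mathbf p(s)$, $s\ge0$, and an assignment. The path starts at zero, is continuous and nondecreasing, and becomes constant after finitely many linear pieces, called *steps*. A *price change* is a pair consisting of a step and an article whose price rises during it. The assignment must be optimal whenever the utilities are integers.

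A group escalation in the sense of [9] is a step in which all moving prices have the same speed. We do not require the final prices to form an equilibrium.

***Definition* 3.3:** A merchant is *preference-driven* if the following holds for any two markets $U$ and $U'$, where $\mathbf p$ is the path on $U$. If each customer prefers the same articles in both markets at $\mathbf p(s')$ for all $s'<s$, then the two paths agree on $[0,s]$. If the preferences agree at all times, then the two assignments agree as well.

Such a merchant may watch every customer continuously, remember everything, and compute without limit.

***Definition* 3.4:** Let $c\in\{1,2\}$ and $\epsilon\ge0$. A merchant is *$(c,\epsilon)$-affordable* if, on every market and for every article $j$, at least $c$ customers satisfy $u_{ij}\ge p_j-\epsilon$ at the final prices. The tolerance $\epsilon$ may depend on $n$ but not on the utilities.

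Any merchant that sells each article within its buyer's budget is $(1,0)$-affordable.

## IV. The Strategic Pricing Algorithm

A stage of the algorithm in [9] starts with a group $\check T$ containing one article chosen by several customers. The prices in $\check T$ rise until a customer whose choice lies in $\check T$ also prefers an outside article. If someone has already chosen that article, it joins $\check T$. Otherwise choices are transferred along the recorded ties, the number of chosen articles grows by one, and the stage ends.

The merchant uses only the smallest of the budget margins it receives, and that margin is the distance to the first change of preference in its clique. With ties broken by index, it is therefore preference-driven.

***Proposition* 4.1:** Suppose that a merchant raises an article only while at least $c$ customers prefer it, and leaves some price at zero. Then it is $(c,0)$-affordable.

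*Proof:* The article at price zero keeps all profits nonnegative. At the last moment that $j$ is raised, $c$ customers have $u_{ij}-p_j=\pi_i\ge0$. An article that is never raised is within everyone's budget. ∎

Every article in $\check T$ is preferred by at least two customers, and the article found at the end of the last stage is never raised. Hence the algorithm is $(2,0)$-affordable.

***Proposition* 4.2:** On a market with $k$ conflicts, the algorithm makes at most

$$\sum_{q=n-k}^{n-1}q\ \text{ steps}\qquad\text{and}\qquad\sum_{q=n-k}^{n-1}\frac{q(q+1)}2\ \text{ price changes.}\tag{1}$$

*Proof:* The stages begin with $q=n-k,\dots,n-1$ chosen articles. Within a stage, $\check T$ contains only chosen articles and grows after every escalation but the last. So there are at most $q$ escalations, on groups of sizes $1,2,\dots,q$. ∎

## V. The Lower Bound

***Theorem* 5.1:** Let $1\le k\le n/2$ and $Q=\{n-2k+1,\dots,n-k\}$. Consider a deterministic, preference-driven merchant. Suppose either that it is $(2,\epsilon)$-affordable, or that it is $(1,\epsilon)$-affordable and $n=2k$. Put $\rho=1$ if $\epsilon=0$, and $\rho=3$ otherwise.

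(a) On some integer market with $k$ conflicts and utilities at most $n^4+20\epsilon n^9$, the number of steps is at least

$$\frac1\rho\sum_{q\in Q}q.\tag{2}$$

(b) On some integer market with $k$ conflicts and utilities of $O(n^2\lg n+\lg(1+\epsilon))$ bits, bound (2) holds and each article $a\in\{1,\dots,n-k\}$ is raised in at least

$$\frac1\rho\sum_{q\in Q}\max\{0,q-a\}\tag{3}$$

steps. In particular, there are at least $\frac1\rho\sum_{q\in Q}q(q-1)/2$ price changes.

The proof has two ingredients. An adversary makes certain customers discover a long list of articles one at a time. Each of these customers also has an identical twin and an article that only the two of them value, and this forces the price path to bend at every discovery. On a first reading one may take $\epsilon=0$, so that the quantities $\theta$ and $\kappa$ below vanish.

### A. Construction of the Market

Affordability constrains only the final prices. Since the merchant cannot tell how close the customers are to their budgets, it also constrains the whole path.

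***Lemma* 5.2:** Let a merchant be preference-driven and $(c,\epsilon)$-affordable. Whenever $p_j(s)>\epsilon$, at least $c$ customers satisfy $u_{ij}-p_j(s)\ge\pi_i(s)-\epsilon$.

*Proof:* Let $I$ be the set of customers who violate the inequality. Choose $\eta>0$ such that $u_{ij}-\pi_i(s)+\eta<p_j(s)-\epsilon$ for all $i\in I$. Define a new market by

$$u'_{il}=\max\{0,\ u_{il}-\pi_i(s)+\eta\}\qquad\text{for all } i,l.$$

This shifts each row by a constant and replaces negative entries by zero. Profits never increase along the path, so up to time $s$ the best profit in each shifted row is at least $\eta$. A replaced entry gives profit at most zero. Thus preferences in $U$ and $U'$ agree up to time $s$, and so do the paths.

The final price of $j$ in $U'$ is therefore at least $p_j(s)$. Every $i\in I$ has $u'_{ij}<p_j(s)-\epsilon$, so affordability on $U'$ requires $c$ customers outside $I$. ∎

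Set $\ell=n-k$ and $M=k\ell$. Use the sequence $\tau_t=t$ for part (a) and $\tau_t=n^t$ for part (b), and let $B=M\tau_{M+1}+1$.

***Definition* 5.1:** A *ladder market* has *public* articles $1,\dots,\ell$ and *private* articles $h_1,\dots,h_k$. Its customers are of two kinds.

- There are $n-2k$ *residents*. Resident $r$ has utility $B$ for public article $r$ and zero for everything else.
- There are $k$ pairs of identical *twins*. Both twins of pair $i$ have utility $B$ for $h_i$, zero for the other private articles, and $B-\sum_{l=1}^{j}d_{il}$ for public article $j$.

Each $d_{ij}$ belongs to $\{\tau_1,\dots,\tau_{M+1}\}$. We call $(i,j)$ a *rung* and $d_{ij}$ its *height*.

For example, with $n=4$ and $k=2$ each of the following rows appears twice.

| | $h_1$ | $h_2$ | $1$ | $2$ |
|---|---|---|---|---|
| Pair 1 | $B$ | $0$ | $B-d_{11}$ | $B-d_{11}-d_{12}$ |
| Pair 2 | $0$ | $B$ | $B-d_{21}$ | $B-d_{21}-d_{22}$ |

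A twin's utility for a public article lies between $1$ and $B-1$, so a ladder market has exactly $k$ conflicts.

Assignments that use no zero entry exist, and each has total utility at least $nB-M\tau_{M+1}>(n-1)B$. Hence an optimal assignment uses no zero entry. It gives each resident its own article, gives $h_i$ to one twin of pair $i$, and gives the public articles in $Q$ to the remaining $k$ twins.

We may assume that

$$\epsilon\le\frac1{20nB}.\tag{4}$$

To see this, let $\lambda=\max\{1,\lceil20nB\epsilon\rceil\}$. Define a new merchant that, given $U$, runs the original on $\lambda U$ and divides all prices by $\lambda$. It satisfies the same hypotheses with tolerance $\epsilon/\lambda$. If $U$ is hard for it, then $\lambda U$ is equally hard for the original. The entries of $\lambda U$ are at most $B+20\epsilon nB^2$. Since $M\le n^2/4$, we have $B\le n^4$ in part (a) and $\lg B=O(n^2\lg n)$ in part (b), which gives the stated sizes.

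Write $\theta=2\epsilon$ and $\kappa=n\theta$, so that $\kappa\le1/(10B)$. The *slack* of a rung is the amount by which pair $i$ favors its private article over public article $j$:

$$\sigma_{ij}=\sum_{l=1}^{j}d_{il}+p_j-p_{h_i}.\tag{5}$$

If $\sigma_{ij}>0$, then pair $i$ does not prefer $j$.

***Lemma* 5.3:** Run a merchant as in Theorem 5.1 on a ladder market whose heights are at most $\tau$. At all times,

$$\sigma_{ij}\ge-\theta\quad\text{for every rung }(i,j),\tag{6}$$

$$p_j-p_{j+1}\le\tau+\theta\quad\text{for }1\le j<\ell.\tag{7}$$

*Proof:* By affordability, no price exceeds $B+\epsilon$. Every customer values some article at $B$, so all profits are at least $-\epsilon$. If an article costs more than $\theta$, Lemma 5.2 gives $c$ customers for whom it is within $\epsilon$ of the best. Their profit from it is at least $-\theta$, so their utility for it is positive.

If $p_{h_i}\le\theta$, then (6) follows from (5). Otherwise $h_i$ is within $\epsilon$ of the best for a customer who values it. That customer belongs to pair $i$, so $\sigma_{ij}\ge-\epsilon$.

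If $p_j\le\theta$, then (7) is immediate. Otherwise one of the $c$ customers obtained for $j$ is a twin, because at most one resident values $j$ and there are no residents when $n=2k$. Comparing this twin's profits from $j$ and $j+1$ gives $p_j-p_{j+1}\le\tau+\epsilon$. ∎

**The adversary.** We choose the heights by repeatedly simulating the merchant. Keep a counter $f_i$ for each pair, initially zero. Rung $(i,j)$ is *fixed* if $j\le f_i$ and *open* otherwise. For $t=1,2,\dots$, do the following.

1. Let $U^t$ be the ladder market in which fixed rungs keep their heights and all open rungs have height $\tau_t$. Run the merchant on $U^t$.
2. Let $s_t$ be the first time at which $\sigma_{i,f_i+1}\le\kappa$ for some pair $i$ with $f_i<\ell$. If there is no such time, stop and set $U=U^t$ and $N=t-1$.
3. Otherwise choose one such pair and set $(i_t,j_t)=(i,f_i+1)$. Fix this rung at height $\tau_t$ and increase $f_i$ by one.

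There are $M$ rungs, so the process stops with $t\le M+1$. At the end, $N=\sum_i f_i$. Set $s_0=0$.

### B. Analysis: Consistency and the Number of Steps

***Lemma* 5.4:** We have $s_0<s_1<\dots<s_N$. For $1\le t\le N$, the paths on $U$ and $U^t$ agree on $[0,s_t]$. Along the path on $U$, the slack $\sigma^{(t)}=\sigma_{i_tj_t}$ satisfies

$$\sigma^{(t)}(s_{t-1})\ge1,\qquad\sigma^{(t)}(s)>\kappa\ \text{ for }s<s_t,\qquad\sigma^{(t)}(s_t)=\kappa.\tag{8}$$

If $(i,j)$ is still open at the end, then pair $i$ never prefers $j$ in $U$.

*Proof:* Consider consecutive open rungs in $U^t$. All heights are at most $\tau_t$, so (5) and (7) give

$$\sigma_{i,j+1}-\sigma_{ij}=\tau_t-(p_j-p_{j+1})\ge-\theta.$$

Before $s_t$, the first open rung of each pair has slack greater than $\kappa=n\theta$. Hence *every* open rung has positive slack before $s_t$. If $s_t$ does not exist, this holds at all times, which proves the last assertion.

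At time zero every slack in $U^1$ is at least $1>\kappa$, so $s_1>0$ if it exists. Now suppose $s_t>0$. Passing from $U^t$ to $U^{t+1}$ lowers the utility at each rung that remains open by at least one, and changes no other utility. None of the lowered entries was preferred before $s_t$. All preferences before $s_t$ are therefore unchanged, and the two paths agree on $[0,s_t]$.

By continuity, the open slacks in $U^t$ are nonnegative on $[0,s_t]$. The open slacks in $U^{t+1}$ are thus at least one on this interval. It follows that $s_{t+1}>s_t$ if it exists.

By induction, all later paths agree with that of $U^t$ on $[0,s_t]$. The heights appearing in $\sigma^{(t)}$ are the same in $U^t$ and $U$. So (8) follows from the bound just shown, the definition of $s_t$, and continuity. ∎

***Lemma* 5.5:** If the assignment returned on $U$ gives public article $q$ to a twin of pair $i$, then $f_i\ge q$.

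*Proof:* Suppose $f_i<q$. By Lemma 5.4 this twin never prefers $q$. Lower its utility for $q$ by one, leaving the other twin unchanged. The result is a nonnegative integer market with the same preferences along the entire path, so the merchant returns the same assignment. The other twin holds $h_i$, and exchanging the two articles raises the total utility by one. This contradicts optimality. ∎

The twins receive exactly the public articles in $Q$, one per pair. Therefore

$$N\ge\sum_{q\in Q}q,\qquad|\{t: j_t>a\}|=\sum_i\max\{0,f_i-a\}\ge\sum_{q\in Q}\max\{0,q-a\}.\tag{9}$$

***Lemma* 5.6:** Each step of the path on $U$ meets at most $\rho$ of the open intervals $I_t=(s_{t-1},s_t)$, $1\le t\le N$.

*Proof:* Suppose $\epsilon=0$. By (6) and (8), $\sigma^{(t)}$ is positive before $s_t$, zero at $s_t$, and nonnegative afterwards. It is an affine function of the prices, so the path cannot be linear in a neighborhood of $s_t$. No step contains any $s_t$ in its interior, as required.

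Now suppose $\epsilon>0$. A step meeting four intervals would contain some $[s_{t-1},s_{t+1}]$. Let $\alpha$ and $\beta$ be the lengths of $I_t$ and $I_{t+1}$. Let $-x$ and $-y$ be the slopes of $\sigma^{(t)}$ and $\sigma^{(t+1)}$ on this step. By (6) and (8),

$$x\alpha\ge1-\kappa,\qquad x\beta\le\kappa+\theta,\qquad y\beta\ge1-\kappa.$$

A slack falls by no more than the rise of one private price, so $y\alpha\le B+\epsilon$. Using (4),

$$0.81\le(1-\kappa)^2\le(x\beta)(y\alpha)\le(\kappa+\theta)(B+\epsilon)\le\frac1{5B}\cdot2B=0.4,$$

a contradiction. ∎

By (8), some price moves during every $I_t$. There are thus at least $N/\rho$ steps. With (9), this proves (2) for both choices of the sequence $\tau_t$.

### C. Analysis: The Number of Price Changes

When the heights grow geometrically, a pair cannot reach its next rung until all earlier public articles have been raised again.

***Lemma* 5.7:** Let $\tau_t=n^t$. For every public article $a<j_t$, the price $p_a$ rises during $I_t$.

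*Proof:* Write $(i,j)=(i_t,j_t)$. Since $j\ge2$, we have $t\ge2$. The prices at time $s_{t-1}$ lie on the path of $U^{t-1}$, whose heights are at most $\tau_{t-1}$. Summing (7) over $j-a\le n-2$ consecutive articles gives

$$p_a(s_{t-1})-p_j(s_{t-1})\le(n-2)(\tau_{t-1}+\theta).$$

At time $s_t$, equations (5), (6) and (8) give

$$p_a(s_t)-p_j(s_t)=\sigma_{ia}(s_t)-\sigma_{ij}(s_t)+\sum_{l=a+1}^{j}d_{il}\ \ge\ \tau_t-\theta-\kappa.$$

Since $\tau_t=n\tau_{t-1}$, the difference $p_a-p_j$ has grown by at least $2\tau_{t-1}-2\kappa>0$. The price $p_j$ has not fallen, so $p_a$ has risen. ∎

By Lemmas 5.6 and 5.7, article $a$ is raised in at least $|\{t:j_t>a\}|/\rho$ steps. With (9), this is (3). Summing over $a$ gives the bound on price changes and completes the proof of Theorem 5.1. ∎

Table I compares the theorem with (1). For $k=1$ the two bounds on steps coincide at $n-1$.

**TABLE I.** Worst-case costs of deterministic, preference-driven merchants.

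| Setting | Cost | Lower bound | Upper bound for [9] |
|---|---|---|---|
| $(1,0)$-affordable, $n$ even | Steps | $n(n+2)/8$ | $n(n-1)/2$ |
| | Price changes | $(n^3-4n)/48$ | $(n^3-n)/6$ |
| $(2,0)$-affordable, $k=o(n)$ conflicts | Steps | $(1-o(1))\,kn$ | $kn$ |
| | Price changes | $(1-o(1))\,kn^2/2$ | $kn^2/2$ |

## VI. Consequences for Decentralization

Liu and Shell note that conflicts can be resolved concurrently, with overlapping resolutions waiting for one another. In their experiments, a stage typically involves only part of the team. Theorem 5.1(b) limits both benefits in the worst case.

***Corollary* 6.1:** Let $n$ be even. For every deterministic, preference-driven, $(1,0)$-affordable merchant, there is a market with the following properties.

(a) At least $\lfloor n/4\rfloor$ articles are each raised in at least $n^2/32$ steps.

(b) Any packing of the steps into concurrent rounds, in which the steps of a round raise disjoint groups, has at least $n(n-2)/8$ rounds.

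(c) If each step collects at least as many bids as it raises articles, as in [9], then at least $(n^3-4n)/48$ bids are sent.

*Proof:* Take $k=n/2$. Bound (3) equals $(k-a)(k-a+1)/2$, which is at least $n^2/32$ for $a\le n/4$. For $a=1$ it equals $n(n-2)/8$, and the steps raising article 1 must lie in different rounds. Part (c) follows from the count of price changes. ∎

Likewise, such a merchant takes $\Omega(n^3)$ sequential time if it writes each changed price at every step. Among these implementations, the $O(n^3\lg n)$ running time of [9] can be improved by at most a logarithmic factor.

## VII. Discussions and Future Work

Three observations show the role of the assumptions.

(1) *With hindsight, $n-1$ steps suffice.* Call prices an equilibrium if some assignment gives everyone a preferred article. Let $\mathbf p^*$ be a nonnegative equilibrium of minimum sum. Some price is zero, and every positively priced article is preferred by two customers, since otherwise prices could be lowered. Put $P=\max_jp_j^*$ and follow

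$$p_j(s)=\max\{0,\ p_j^*-(P-s)\},\qquad0\le s\le P.$$

An article with positive price has received the largest discount from $\mathbf p^*$, so everyone who prefers it at $\mathbf p^*$ prefers it at $\mathbf p(s)$. The path consists of at most $n-1$ group escalations and is $(2,0)$-affordable by Proposition 4.1. Having to discover preferences thus costs a factor of order $n$.

(2) *Without affordability, $n$ steps suffice.* In step $j$, raise every article except $j$ until all customers prefer $j$. For $j\ge2$, at the first moment in this step when customer $i$ prefers $j$, it also prefers $j-1$. This reveals $u_{ij}-u_{i,j-1}$. The merchant learns every row up to an additive constant, which determines the optimal assignments.

(3) *Direct revelation is outside the model.* A merchant that may use the numerical budget margins of all customers, for groups of its choice, can recover the same information without raising any price. Theorem 5.1 concerns merchants that learn through the effect of prices on preferences.

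The adversary simulates the merchant, so the proof does not extend to randomized merchants facing a fixed market. We leave open whether an affordable, preference-driven merchant can use $o(n^2)$ steps in expectation. We also leave open whether the cubic bound holds for polynomially bounded utilities.

## VIII. Conclusions

For deterministic, preference-driven merchants that only raise prices and keep them within budgets, we have established three worst-case limits.

i.) Escalations: $\Theta(n^2)$ are necessary and sufficient, even for polynomially bounded integer utilities.

ii.) Price changes and concurrency: with unrestricted utilities, $\Theta(n^3)$ price changes are necessary and sufficient, and running disjoint steps concurrently still takes $\Omega(n^2)$ rounds.

iii.) Leading constants: when prices stay within second-largest budgets and there are $o(n)$ conflicts, the bounds (1) for strategic pricing cannot be improved by any constant factor.

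## References

[1] T. Andersson, C. Andersson, and A. J. J. Talman. Sets in excess demand in simple ascending auctions with unit-demand bidders. *Annals of Operations Research*, 211:27–36, 2013.

[2] O. Ben-Zwi. Walrasian's characterization and a universal ascending auction. arXiv:1605.03826, 2016.

[3] D. P. Bertsekas. The auction algorithm: A distributed relaxation method for the assignment problem. *Annals of Operations Research*, 14:105–123, 1988. (The tolerance in Definition 3.4 is modeled on its $\epsilon$-complementary slackness.)

[4] J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay, and D. Nanongkai. Nearly optimal communication and query complexity of bipartite matching. In *Proc. FOCS*, 2022.

[5] L. Blumrosen and N. Nisan. Informational limitations of ascending combinatorial auctions. *Journal of Economic Theory*, 145:1203–1223, 2010.

[6] G. Demange, D. Gale, and M. Sotomayor. Multi-item auctions. *Journal of Political Economy*, 94(4):863–872, 1986.

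[7] K. Eickhoff, S. T. McCormick, B. Peis, N. Rieken, and L. Vargas Koch. A flow-based ascending auction to compute buyer-optimal Walrasian prices. *Networks*, 2024. arXiv:2304.14262.

[8] H. W. Kuhn. The Hungarian method for the assignment problem. *Naval Research Logistics Quarterly*, 2:83–97, 1955.

[9] L. Liu and D. A. Shell. Optimal market-based multi-robot task allocation via strategic pricing. In *Robotics: Science and Systems*, 2013.

[10] R. E. Machol and M. Wien. A "hard" assignment problem. *Operations Research*, 24:190–192, 1976.

[11] S. Mehra, S. Mukhopadhyay, and V. Shah. Bipartite matching with few rounds of demand queries. arXiv:2610.18777, 2026.

[12] K. Murota, A. Shioura, and Z. Yang. Time bounds for iterative auctions: A unified approach by discrete convex analysis. *Discrete Optimization*, 19:36–62, 2016.

[13] N. Nisan. The demand query model for bipartite matching. In *Proc. SODA*, 2021.
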